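# Agnostic Learning of Unambiguous Context-Free Languages by Recursive Abstraction Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract** Automata learning with alphabet abstraction refinement converges when a black-box system has an exact regular abstraction. We study what can be learned when it has none. Let $L\subseteq\Sigma^m$ be an arbitrary set of words of length $m$, accessible through membership queries and uniformly random members. We present a randomized learner whose hypothesis errs on at most $\varepsilon|L|$ more words than the best unambiguous context-free grammar with $n$ nonterminals. It takes $(n|\Sigma|/\varepsilon)^{O(1)}\,m^{O(\log m)}$ queries and real arithmetic operations. Its hypothesis is a program rather than a grammar. For infinite alphabets and independently drawn letters, we obtain a predictor that competes with all deterministic pushdown automata of a given size with a fixed number of data registers and arbitrary guards. This predictor tests the system, but each test contains only a constant number of letters of the word to be predicted.

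## 1 Introduction

A learned model of a real system is an approximation. A protocol implementation has counters and buffers, a parser has a stack and a few undocumented special cases, and both occasionally misbehave. For this reason the use of automata learning on such systems has been called *regular extrapolation* [16]. The guarantees of the algorithms, however, usually assume that some model in the chosen class describes the system exactly.

Howar, Steffen and Merten [19] removed one such assumption. Their learner does not need a correct abstraction of the input alphabet. It finds one by classifying concrete symbols according to their behavior in test contexts, called witnesses. Two assumptions remain: the system must be deterministic, and it must have a regular deterministic abstraction. Otherwise refinement need not stop, and their results say nothing about the accuracy of the intermediate hypotheses. One would like a hypothesis that is as good as the best small model under the best abstraction, whatever the system is.

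In this paper we give such a guarantee for words of a fixed length $m$, and for models far beyond finite automata. For every $L\subseteq\Sigma^m$, given membership queries and uniformly random members of $L$, our learner finds with high probability a hypothesis $H$ with

$$|H\,\triangle\,L|\;\le\;\min_G|L_m(G)\,\triangle\,L|+\varepsilon|L| .$$

Here $G$ ranges over the unambiguous grammars in Chomsky normal form with $n$ nonterminals, and $L_m(G)$ is the set of words of length $m$ that $G$ generates. This covers deterministic pushdown automata. The error is measured relative to $|L|$, so the guarantee is meaningful for exponentially sparse languages, such as the valid inputs of a parser. The cost is $m^{O(\log m)}$ times a fixed polynomial in $n$, $|\Sigma|$ and $1/\varepsilon$. The learner is given no parse trees, no bracket structure and no equivalence oracle.

The method applies witness-based abstraction recursively. A block of positions is treated as one concrete symbol, and its abstraction is assembled from abstractions of smaller blocks. The difficulty is that different words have different derivation trees. Abstractions built for different ways of splitting a block overlap, and adding them up inflates the hypothesis by a factor that compounds exponentially. We show that a number of refinement rounds depending only on $m$ removes this inflation (Lemma 6). This is also why the cost is polynomial in the size of the grammar and the accuracy.

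**Related Work:** Alphabet abstraction refinement extends Angluin's algorithm [1]. Its successors include state-local abstractions [20], symbolic automata [3] and register automata over a given data theory [5]. These assume an exact model. Ron and Rubinfeld [23] learn finite automata in the presence of random persistent errors.

Context-free grammars can be learned when the teacher supplies parse structure [24,22], and certain subclasses can be learned without it [7]. In general, they are cryptographically hard to learn under arbitrary distributions, even with membership queries [2].

Competing with the best member of a class is known as *agnostic* learning [21]. With membership queries and the uniform distribution it is possible in polynomial time for parities [12] and decision trees [14]. Under arbitrary distributions the queries do not help [10]. Learning from uniformly random members with relative error is due to De, Diakonikolas and Servedio [9]. We know of no earlier subexponential agnostic learner for deterministic or unambiguous context-free languages, even with membership queries and the uniform distribution on $\Sigma^m$.

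Closest in technique is the agnostic learning of quantum matrix product states by successive projections [8,4], recently studied also for tree tensor networks [6]. Each of those models has a single decomposition tree, whereas a grammar sums over exponentially many. We also use balanced decomposition of derivations [26,15], column sampling [11], rejection sampling from linear combinations [25], the passage from calibration and multiaccuracy to loss minimization [13], and the symmetry between test and training data [17].

**Outline:** Section 2 fixes the setting and states two consequences of the main theorems. Section 3 develops the algorithm and proves its optimality and complexity. Section 4 discusses an example, and Section 5 concludes.

## 2 Context-Free Extrapolation

We fix a length $m\ge2$ and write $[m]=\{1,\dots,m\}$. Logarithms are to base two. Running time counts oracle calls and operations on real numbers at unit cost. These operations are arithmetic, square roots, comparisons and biased coin flips.

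**Definition 1.** *A* weighted grammar *has finitely many nonterminals, one of them the start symbol, and gives a nonnegative weight to every rule $A\to BC$ and $A\to a$. The weight of a derivation tree is the product of the weights of its rules. The* vector *of the grammar maps each $w\in\Sigma^m$ to the total weight of its derivation trees.*

*A* grammar *$G$ has weights in $\{0,1\}$. It is* unambiguous *if its vector is the indicator of a set, which we denote by $L_m(G)$.*

### 2.1 A Sketch of Witness-Based Abstraction

In [19], an abstraction consists of two maps. The map $\alpha$ sends concrete symbols to abstract ones, and $\gamma$ chooses a concrete representative of each abstract symbol. Two symbols $c,c'$ are separated when a context $(p,d)$ is found such that the system distinguishes $pcd$ from $pc'd$. A new symbol is classified by running it in the stored contexts. Thus every test needed to evaluate the hypothesis contains just one letter of the word being evaluated.

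We keep both maps and the use of contexts, with two changes. Concrete symbols will be blocks of letters, and abstract symbols will be short real vectors. A distinction can then be weighed by how much of the system's behavior it explains, and discarded if it explains little.

### 2.2 Competing with the Best Abstraction

The following results are consequences of Theorems 1 and 2. They are proved at the end of Section 3.

**Corollary 1 (Finite Alphabets).** *There is a randomized learner that, given $n$, $\varepsilon$ and membership queries to an arbitrary $L\subseteq\Sigma^m$, runs in time $(n|\Sigma|/\varepsilon)^{O(1)}m^{O(\log m)}$ and returns a program for a set $H\subseteq\Sigma^m$. The program makes no queries. With probability at least $1-\varepsilon$, every unambiguous grammar $G$ with at most $n$ nonterminals satisfies*

- *$|H\triangle L|\le|L_m(G)\triangle L|+\varepsilon|L|$, if the learner also receives uniformly random members of $L$;*
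- *$|H\triangle L|\le|L_m(G)\triangle L|+\varepsilon|\Sigma|^m$, if it receives no examples.*

For infinite alphabets we measure a model by its finite restrictions.

**Definition 2.** *Let $\Sigma$ be countable. A set $X\subseteq\Sigma^m$ has* size $n$ and degree $r$ *if, for every finite nonempty $\Gamma\subseteq\Sigma$, there is an unambiguous grammar $G$ with at most $n|\Gamma|^r$ nonterminals and $L_m(G)=X\cap\Gamma^m$.*

An unambiguous grammar placed behind any alphabet abstraction has degree $0$.

For higher degrees, consider a deterministic pushdown automaton with $s$ control locations and $s$ stack labels that pushes at most two symbols per move. Let its states and stack symbols also carry $r$ registers, which hold letters read from the input. A move may depend on the registers of the state, those of the top stack symbol and the current letter in any way. Over $\Gamma$ this is an ordinary deterministic pushdown automaton with $s(|\Gamma|+1)^r$ states and stack symbols. The standard conversion to an unambiguous grammar [18] is polynomial in this number, if we use one nonterminal for the set of letters triggering each move. For fixed $r$, the language therefore has size $s^{O(1)}$ and degree $O(r)$.

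We also allow inherent non-determinism. A *random system* accepts each word with some probability, independently in different runs. Deterministic systems are a special case. For a distribution $\mu$ on $\Sigma^m$, let $\mathrm{err}(X)$ be the probability that a run on $w\sim\mu$ disagrees with $X$.

**Corollary 2 (Infinite Alphabets).** *For every integer $r\ge0$ there is a constant $k=O(r+1)$, with $k=1$ for $r=0$, such that the following holds for $m>k$. There is a randomized predictor that is given $n$, $\varepsilon$, a sampler for a product distribution $\mu$ on $\Sigma^m$, access to an arbitrary random system, and a word $w\sim\mu$. It runs in time $\big((n/\varepsilon)\,m^{\log m}\big)^{O(r+1)}$. Each of its tests consists of sampled letters and at most $k$ letters taken from $w$. It mispredicts a run on $w$ with probability at most $\mathrm{err}(X)+\varepsilon$, for every $X$ of size $n$ and degree $r$.*

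For $r=0$ the tests have the form $pcd$ of Section 2.1. For $r>0$ the predictor needs no knowledge of the data theory. It only copies letters into tests.

## 3 Recursive Abstraction Refinement

In this section $\Sigma$ is finite. Vectors are real functions on finite sets, with the usual inner product, and are extended by zero when the set is enlarged. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order.

### 3.1 Regions

A *region* $\rho=(I,J)$ consists of a nonempty interval $I\subseteq[m]$ and a possibly empty subinterval $J$, its *gap*. Its positions are $I\setminus J$, and its size is $|\rho|=|I\setminus J|$.

Let $\Sigma^\rho$ be the set of assignments of letters to these positions. These are the *concrete symbols* of $\rho$. Let $\mathrm{Ctx}(\rho)$ be the set of assignments to all other positions, the *contexts*. A word is then a pair $(u,c)$. For $t:\Sigma^m\to\mathbb R$ we write $t_c$ for the column $t(\cdot,c)$.

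A region is *basic* if it has size $0$, or has size $1$ and no gap. A *split* $\pi$ of a non-basic region is a pair of adjacent nonempty intervals $J_1,J_2$ with union $J'\subseteq I$, subject to the following conditions.

- If $J=\emptyset$, then $J_1$ precedes $J_2$ and $|J'|>|\rho|/2\ge|J_1|,|J_2|$.
- If $J\ne\emptyset$, then $J\subseteq J_1$ and $|J'\setminus J|>|\rho|/2\ge|J_1\setminus J|$.

The *parts* of $\pi$ are $\rho_1=(I,J')$, $\rho_2=(J_1,J)$ and $\rho_3=(J_2,\emptyset)$. Their positions partition those of $\rho$. A region has at most $K:=m^3$ splits.

The *height* of a region of positive size is $2\lfloor\log|\rho|\rfloor$, plus one if it has a gap. Regions of size $0$ have height $0$. Every part has at most half the size of $\rho$, except possibly the gapless part $\rho_3$ of a region with a gap. Hence parts have smaller height. The *root* $([m],\emptyset)$ has height $\kappa^*=2\lfloor\log m\rfloor$.

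For the analysis, fix a weighted grammar with at most $n$ nonterminals. The set $\Lambda_\rho$ of *labels* consists of the nonterminals if $\rho$ has no gap, and of the pairs of nonterminals otherwise.

Let $g_\rho$ be the following $\Sigma^\rho\times\Lambda_\rho$ matrix. Its entry at $(u,A)$ is the total weight of the trees deriving $u$ from $A$. Its entry at $(u,(A,A'))$ is the total weight of the trees deriving from $A$ the word $u$ with $A'$ in place of the gap. For $J=I$ this is $1$ if $A=A'$ and $0$ otherwise.

**Lemma 1.** *For every non-basic $\rho$ there are nonnegative matrices $W_\pi$ such that*

$$g_\rho=\sum_\pi(g_{\rho_1}\otimes g_{\rho_2}\otimes g_{\rho_3})\,W_\pi .$$

*Proof:* Consider a tree counted by $g_\rho$. If there is no gap, the nodes covering more than half of the positions form a path from the root. Take its last node. If there is a gap, take the last node on the path from the root to the gap that covers more than half of the positions of $\rho$.

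In both cases this is the only node whose children span a split. Cutting the tree there gives the rule at this node and one tree for each part. Conversely, every such choice with matching labels assembles into exactly one tree. The entry of $W_\pi$ is the weight of the rule if the labels match, and zero otherwise. □

We measure combinations of labels in a norm that also charges for their decompositions. Define positive semidefinite matrices recursively by

$$\Phi_\rho=g_\rho^Tg_\rho+\tfrac18\sum_\pi\Phi_\pi,\qquad \Phi_\pi=W_\pi^T(\Phi_{\rho_1}\otimes\Phi_{\rho_2}\otimes\Phi_{\rho_3})W_\pi, \tag{1}$$

where the sum is empty for basic regions.

**Lemma 2.** *Entrywise, $0\le\Phi_\rho\le2\,g_\rho^Tg_\rho$.*

*Proof:* This is clear for basic regions. Otherwise let $g_\pi$ be the summand for $\pi$ in Lemma 1. By induction, $0\le\Phi_\pi\le8g_\pi^Tg_\pi$ entrywise. All $g_\pi$ are nonnegative, so $\sum_\pi g_\pi^Tg_\pi\le g_\rho^Tg_\rho$ entrywise. □

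### 3.2 Linear Abstractions

**Definition 3 (Abstraction).** *A $\xi$-abstraction of $\rho$ of dimension $d$ consists of a finite set $\Omega\supseteq\Sigma^\rho$ and an $\Omega\times d$ matrix $E$ with $\|E^TE-I\|\le\xi$. It is given by two procedures, which make no queries:*

- *$\alpha(u)$ returns the row of $E$ at $u\in\Omega$;*
- *for $0\ne\theta\in\mathbb R^d$, the randomized procedure $\gamma(\theta)$ returns each $u\in\Omega$ with probability $(1\pm\xi)\,(E\theta)(u)^2/\|\theta\|^2$.*

The elements of $\Omega\setminus\Sigma^\rho$ are called *virtual symbols*. They are never sent to the system. Their purpose is to keep our matrices well conditioned. Throughout, $0<\xi\le1/100$.

**Lemma 3.** *For every $\xi$-abstraction $E$ there is a diagonal matrix $\Delta$ with $\|\Delta-I\|\le\xi$ and the following property. For $\tau,\beta\in(0,1)$ one can draw a list of $O(d^2\tau^{-2}\log(2d/\beta))$ symbols such that, for each fixed vector $s$, the values of $s$ on the list yield an estimate of $E^T\Delta s$ with error at most $\tau\|s\|$, with probability at least $1-\beta$.*

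*Proof:* Apply $\gamma$ to a uniformly random coordinate vector. It returns $u$ with probability $\Delta_{uu}q(u)$, where $q(u)=\|\alpha(u)\|^2/d$ and $|\Delta_{uu}-1|\le\xi$. The vector $\alpha(u)s(u)/q(u)$ has mean $E^T\Delta s$, and each of its coordinates has second moment at most $2d\|s\|^2$. Estimate each coordinate within $\tau\|s\|/\sqrt d$ by a median of means. □

With $\tau=\xi$ we call the estimate $a$ the *coordinates* of $s$. Let $P$ be the orthogonal projection onto the range of $E$. Since $\|EE^T-P\|\le\xi$, a successful estimate satisfies

$$\|a-E^Ts\|\le3\xi\|s\|,\qquad\|a\|\le(1+4\xi)\|s\|,\qquad\|Ea-Ps\|\le5\xi\|s\|. \tag{2}$$

Abstractions can be combined in three ways. It is important that the loss of precision does not depend on their dimensions.

**Lemma 4.**

*(a) (Product.) If $E_1,E_2,E_3$ are $\xi$-abstractions of the parts of a split of $\rho$, then $E_1\otimes E_2\otimes E_3$ is a $4\xi$-abstraction of $\rho$. Its procedure $\gamma$ calls that of each factor once.*

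*(b) (Join.) Let $E_1,\dots,E_\ell$ be $\xi$-abstractions of $\rho$ with disjoint sets of virtual symbols, where $\ell\xi\le1/100$. Give each coordinate of each $E_i$ a new virtual symbol, and put*

$$Y(\theta_1,\dots,\theta_\ell)=\Big(\sum_iE_i\theta_i,\ \theta_1,\dots,\theta_\ell\Big),$$

*with the $\theta_i$ placed on the new symbols. From polynomially many successful estimates of Lemma 3 one obtains an $8\ell\xi$-abstraction with the same range as $Y$. Its procedure $\gamma$ makes at most $4\ell$ trials in expectation, each calling one of the given procedures $\gamma$.*

*(c) (Restriction.) If $E$ is a $\xi$-abstraction and $C$ has orthonormal columns, then $EC$ is a $\xi$-abstraction.*

*Proof:* (a) For two factors, write $\theta$ as a matrix $\Theta$. Choose a column with probability proportional to its squared norm, and apply $\gamma_1$ to it. This yields $u_1$ with probability $(1\pm\xi)\|\Theta^T\alpha_1(u_1)\|^2/\|\theta\|^2$. Then let $u_2=\gamma_2(\Theta^T\alpha_1(u_1))$. The pair has the required probability up to a factor $(1\pm\xi)^2$. Repeat this for the third factor. The errors in the probabilities and in the Gram matrix are at most $(1+\xi)^3-1\le4\xi$.

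(b) We first sample from the squared entries of $Y\theta$. With probability $1/2$, choose $i$ with probability $\|\theta_i\|^2/\|\theta\|^2$ and propose $\gamma_i(\theta_i)$. Otherwise propose a new symbol, with probability proportional to the square of its coordinate in $\theta$.

Put $z(u)=\sum_i(E_i\theta_i)(u)^2$ on old symbols and $z(u)=(Y\theta)(u)^2$ on new ones. Accept the proposal $u$ with probability $(Y\theta)(u)^2/(\ell z(u))$, which is at most one. A trial then outputs $u$ with probability

$$(1\pm\xi)\,\frac{(Y\theta)(u)^2}{2\ell\|\theta\|^2}.$$

As $Y^TY\succeq I$, a trial succeeds with probability at least $1/(4\ell)$. The accepted symbol has distribution $(1\pm3\xi)(Y\theta)^2/\|Y\theta\|^2$.

Next, estimate each block $E_i^TE_j$ by applying Lemma 3 for $E_i$ to the $d_j$ columns of $E_j$, with $\tau=\xi/\sqrt{d_j}$. The bias is $E_i^T(\Delta_i-I)E_j$, so the total error of a block has operator norm at most $3\xi$. After symmetrizing we have a matrix $\Psi$ with $\|\Psi-Y^TY\|\le3\ell\xi$.

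Compute an invertible $C$ with $C^T\Psi C=I$, and put $E=YC$. Since $\Psi\succeq0.97I$, we get $\|E^TE-I\|\le4\ell\xi$. Sampling from $YC\theta$ as above implements $\gamma(\theta)$ with precision $8\ell\xi$.

(c) Use $C^T\alpha(u)$ and $\gamma(C\theta)$. □

Refinement is driven by the part of the behavior that the current abstraction leaves unexplained.

**Definition 4 (Target).** *A target with bound $B>0$ is a function $t:\Sigma^m\to\mathbb R$ that can be evaluated, together with a sampler for a distribution $\nu$ on $\Sigma^m$ such that $t(w)^2\le B\nu(w)$ for all $w$.*

The algorithm does not know $B$. Note that $\|t\|^2\le B$ and $\|t_c\|^2\le B\nu(c)$, where $\nu(c)$ is the marginal probability of the context $c$. Targets vanish on virtual symbols.

Given a target and an abstraction $E$ of $\rho$, draw one list as in Lemma 3. Use it to define the coordinates $a(c)$ of every column $t_c$. There are at most $|\Sigma|^m$ contexts, so a list longer by a factor $O(m\log(2|\Sigma|))$ ensures (2) for all of them at once. The *residual* is the function

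$$t'(u,c)=t(u,c)-(Ea(c))(u),\qquad u\in\Sigma^\rho .$$

**Lemma 5.** *If (2) holds for all columns, then $t'$ is a target with bound $16B$. Its sampler calls the sampler of $t$ once.*

*Proof:* Draw $(u,c)\sim\nu$. With probability $1/2$, replace $u$ by $\gamma(a(c))$, provided that $a(c)\ne0$ and the result is concrete. Call the resulting distribution $\nu'$. Then $t^2\le2B\nu'$. By (2), for concrete $u$ and $a(c)\neq0$,

$$(Ea(c))(u)^2\le2\|t_c\|^2\Pr[\gamma(a(c))=u]\le4B\nu'(u,c).$$

Hence $t'^2\le12B\nu'$. □

### 3.3 The Refinement Procedure

The procedure has two parameters, a precision $\zeta\le1/100$ and a number $N$ of witnesses. Put

$$T=384K,\qquad \xi_\kappa=\frac\zeta5\,(32KT)^{\kappa-\kappa^*}.$$

On a region of height $\kappa$ it returns a $\xi_\kappa$-abstraction of dimension at most $N$.

**Refine**$(\rho,t)$:

1. If $\rho$ is basic, let $E$ be the identity matrix on $\Sigma^\rho$, and go to step 3. In this case the coordinates of a column are the column itself.
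2. Otherwise put $t^{(1)}=t$, and do the following for $j=1,\dots,T$.
   - For each split $\pi$, call Refine$(\rho_i,t^{(j)})$ on its three parts. Let $E_{j,\pi}$ be the product of the results.
   - Let $E$ be the join of all $E_{j',\pi}$ with $j'\le j$. Each pair $(j',\pi)$ has its own virtual symbols, which are the same in all joins.
   - Let $t^{(j+1)}$ be the residual of $t$ with respect to $E$.
3. Draw $N$ words from the sampler of $t$. Their contexts $c_1,\dots,c_N$ are the *witnesses*. Compute the coordinates of the columns $t_{c_i}$ with respect to $E$, and return the restriction of $E$ to their span. If they all vanish, restrict to an arbitrary line.

Each join is formed directly from the products, so Lemma 4 gives the claimed precision.

Suppose the initial target has bound $B$. By Lemma 5 we may assign the bound $16^iB$ to the targets at recursion depth $i$. In a call whose target has bound $B$, put $v_c=t_c/\sqrt{B\nu(c)}$ whenever $\nu(c)>0$, so that $\|v_c\|\le1$.

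We call a run *accurate* if all estimates of Lemma 3 succeed and every call satisfies

$$\Big\|\frac1B\sum_ct_ct_c^T-\frac1N\sum_{i=1}^Nv_{c_i}v_{c_i}^T\Big\|\le\zeta^2. \tag{3}$$

The first matrix is the expectation of the second, and the expected squared Frobenius norm of their difference is at most $1/N$. So (3) fails with probability at most $1/(N\zeta^4)$.

The next lemma is the core of the proof. It says that the returned abstraction contains a substitute for the unknown matrix $g_\rho$. The target can hardly tell them apart, and the norm bound on the substitute does not grow with the height.

For $x\in\mathbb R^{\Lambda_\rho}\otimes\mathbb R^{\mathrm{Ctx}(\rho)}$, write $\|x\|_\rho^2=\sum_cx_c^T\Phi_\rho x_c$, and define $\|x\|_\pi$ likewise from $\Phi_\pi$. Matrices act on such tensors, and on $t$, column by column.

**Lemma 6.** *In an accurate run, consider a call on a region $\rho$ of height $\kappa$ and a target $t$ with bound $B$. Let $V$ be the range of the returned abstraction. For every weighted grammar with at most $n$ nonterminals there is a linear map $Q:\mathbb R^{\Lambda_\rho}\to V$ such that*

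$$Q^TQ\preceq2\Phi_\rho\qquad\text{and}\qquad|\langle(g_\rho-Q)x,\,t\rangle|\le\delta_\kappa\sqrt B\,\|x\|_\rho\quad\text{for all }x,$$

*where $\delta_\kappa=(80\sqrt K)^{\kappa+1}n\zeta$.*

*Proof:* We use induction on $\kappa$. Let $S$ be the range of $E$ at the start of step 3. We first construct a map $\tilde Q$ into $S$ with $\tilde Q^T\tilde Q\preceq2\Phi_\rho$, and then project it onto $V$. For a basic region take $\tilde Q=g_\rho$, so that only the last step below is needed.

*Construction.* Let $S_j$ be the range of the join in round $j$, let $S_0=\{0\}$, and let $P_j$ be the orthogonal projection onto $S_j$. These spaces increase, and $S_T=S$.

Fix $j$ and $\pi$, and let $Q_1,Q_2,Q_3$ be the maps for the three recursive calls. Then

$$Q_{j,\pi}=(Q_1\otimes Q_2\otimes Q_3)W_\pi$$

maps into the range of $E_{j,\pi}$ and satisfies $Q_{j,\pi}^TQ_{j,\pi}\preceq8\Phi_\pi$. Thus $Q_{j,\pi}=E_{j,\pi}\Theta_{j,\pi}$ with $\Theta_{j,\pi}^T\Theta_{j,\pi}\preceq16\Phi_\pi$.

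Let $Z_j$ be obtained by applying the map $Y$ of Lemma 4(b) to $(\Theta_{j,\pi})_\pi$, with zero in the blocks of earlier rounds. On at most $K$ blocks we have $\|Y\theta\|^2\le3K\|\theta\|^2$. So $Z_j$ maps into $S_j$, and

$$Z_j^TZ_j\preceq48K\sum_\pi\Phi_\pi. \tag{4}$$

On concrete symbols, $Z_j$ agrees with $\sum_\pi Q_{j,\pi}$. It vanishes on the virtual symbols of earlier rounds. Now define

$$\tilde Q=\frac1T\sum_{j=1}^T\big(P_{j-1}g_\rho+(I-P_{j-1})Z_j\big).$$

*The norm.* The maps $(I-P_{j-1})Z_j=(P_j-P_{j-1})Z_j$ have mutually orthogonal ranges. Hence, by (4), the choice of $T$ and (1),

$$\|\tilde Qx\|^2\le2\|g_\rho x\|^2+\frac2{T^2}\sum_j\|Z_jx\|^2\le2\Big(\|g_\rho x\|^2+\frac18\sum_\pi\|x\|_\pi^2\Big)=2\|x\|_\rho^2 .$$

*The error of $\tilde Q$.* We have

$$\langle(g_\rho-\tilde Q)x,t\rangle=\frac1T\sum_j\big\langle(g_\rho-Z_j)x,\ (I-P_{j-1})t\big\rangle .$$

In the $j$-th term, the left vector uses only virtual symbols of round $j$, and the right vector only those of earlier rounds. Therefore only concrete symbols contribute.

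On concrete symbols, $(I-P_{j-1})t$ is within $\zeta\sqrt B$ of $t^{(j)}$, by (2). By (1) and (4), $\|(g_\rho-Z_j)x\|\le21\sqrt K\|x\|_\rho$. So replacing the right vector by $t^{(j)}$ changes the term by at most $21\sqrt K\zeta\sqrt B\|x\|_\rho$.

Write $g_i$ for $g_{\rho_i}$, and $Q_i^\circ$ for the concrete rows of $Q_i$. By Lemma 1, the concrete rows of $g_\rho-Z_j$ are the sum over $\pi$ of

$$\Big[(g_1-Q_1^\circ)\otimes g_2\otimes g_3+Q_1^\circ\otimes(g_2-Q_2^\circ)\otimes g_3+Q_1^\circ\otimes Q_2^\circ\otimes(g_3-Q_3^\circ)\Big]W_\pi .$$

In the $i$-th summand, first apply the two other factors to $W_\pi x$. Their positions belong to the context of $\rho_i$, so the result is a tensor $x'\in\mathbb R^{\Lambda_{\rho_i}}\otimes\mathbb R^{\mathrm{Ctx}(\rho_i)}$.

Each part satisfies $g_l^Tg_l\preceq\Phi_{\rho_l}$ and $(Q_l^\circ)^TQ_l^\circ\preceq2\Phi_{\rho_l}$. Tensor products of positive semidefinite matrices preserve $\preceq$. Hence $\|x'\|_{\rho_i}$ is at most $1$, $\sqrt2$ and $2$ times $\|x\|_\pi$, for $i=1,2,3$ respectively.

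Apply the induction hypothesis to $x'$ and $t^{(j)}$, whose bound is $16B$. The split $\pi$ contributes at most $20\delta_{\kappa-1}\sqrt B\|x\|_\pi$. By (1) and Cauchy–Schwarz, $\sum_\pi\|x\|_\pi\le\sqrt{8K}\|x\|_\rho$. Altogether,

$$|\langle(g_\rho-\tilde Q)x,t\rangle|\le\sqrt K\,(57\delta_{\kappa-1}+21\zeta)\sqrt B\,\|x\|_\rho. \tag{5}$$

*Restriction to the witnesses.* Let $Q$ be $\tilde Q$ followed by the orthogonal projection onto $V$. This preserves the norm bound.

Let $e\in S$ be a unit vector orthogonal to $V$. It is orthogonal to each $Ea(c_i)$, so (2) gives $|\langle e,t_{c_i}\rangle|\le\zeta\|t_{c_i}\|$. By (3),

$$\sum_c\langle e,t_c\rangle^2\le2\zeta^2B. \tag{6}$$

View $(\tilde Q-Q)x$ as a matrix with one column per context. Its columns lie in $S$ and are orthogonal to $V$. Its rank is at most $|\Lambda_\rho|\le n^2$, and its Frobenius norm is at most $\sqrt2\|x\|_\rho$. So its singular values sum to at most $\sqrt2n\|x\|_\rho$. Applying (6) to its left singular vectors gives

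$$|\langle(\tilde Q-Q)x,t\rangle|\le2n\zeta\sqrt B\,\|x\|_\rho .$$

This settles basic regions. For the others, add (5) and use $57\sqrt K\delta_{\kappa-1}+23\sqrt Kn\zeta\le\delta_\kappa$. □

The root has only one context, so there Refine returns a single vector.

**Lemma 7.** *Let $\delta,\beta\in(0,1)$. There are parameters $N,1/\zeta\le(n/(\delta\beta))^{O(1)}m^{O(\log m)}$ for which the following holds. On the root and any target $t$ with bound $B$, Refine returns, with probability at least $1-\beta$, a one-dimensional $\delta$-abstraction $h$ such that*

$$|\langle g,t\rangle|\le\|g\|\,\big(3|\langle h,t\rangle|+\delta\sqrt B\big)$$

*for the vector $g$ of every weighted grammar with at most $n$ nonterminals.*

*Proof:* Choose $\zeta$ so that $\delta_{\kappa^*}=\delta/100$. There are at most $(3KT+1)^{\kappa^*}=m^{O(\log m)}$ calls. Choose $N$ so that (3) holds in all of them with probability at least $1-\beta/2$. Choose the list lengths in Lemma 3 so that all estimates succeed with the same probability. Accuracy of the run does not depend on the grammar.

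Apply Lemma 6 to the coordinate vector $x$ of the start symbol. Lemma 2 gives $\|x\|_\rho\le\sqrt2\|g\|$. So $Qx$ is a multiple of $h$ of norm at most $2\|g\|$. The claim follows since $\|h\|\ge2/3$. □

### 3.4 The Learner

The learner has membership queries to $L\subseteq\Sigma^m$ and a sampler for a distribution $\nu$ such that

$$\nu(w)\ge1/M\quad\text{for all }w\in L. \tag{7}$$

It does not need to know $M$. Let $f$ be the indicator of $L$. Then $f^2\le M\nu$ and $|L|\le M$.

For $0<\varepsilon<1$ put

$$\eta=\varepsilon/37,\qquad R=\lceil8/(\varepsilon\eta^2)\rceil,\qquad\delta=\eta/(200R^2).$$

The learner maintains a score $p_j:\Sigma^m\to\mathbb R$, starting from $p_1=0$. Write $r_j=f-p_j$ and $H_j=\{w:p_j(w)\ge1/2\}$. Phase $j$, for $j=1,\dots,R$, has three steps.

1. Apply Lemma 7 to the target $r_j$, obtaining $h_j$. Compute the coordinate $a_j$ of $r_j$ with respect to $h_j$. From now on $h_j$ denotes its restriction to $\Sigma^m$.
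2. Estimate the gain $G_j=\|r_j\|^2-\|r_j+\eta1_{H_j}\|^2$. Put $b_j=\eta$ if the estimate is positive, and $b_j=0$ otherwise.
3. Put $p_{j+1}=p_j+\frac12(a_jh_j-b_j1_{H_j})$.

The output is $H=H_j$ for a uniformly random $j\le R$. It can be evaluated without queries by computing $p_1(w),\dots,p_j(w)$. The sampler for $r_j$ and the estimate of $G_j$ are described in the next proof. The learner is stopped if it exceeds the time bound of Theorem 2.

**Theorem 1 (Optimality).** *Let $L\subseteq\Sigma^m$ be arbitrary, and let $\nu$ satisfy (7). With probability at least $1-\varepsilon$, the learner returns a set $H$ such that*

$$|H\triangle L|\le|L_m(G)\triangle L|+\varepsilon M$$

*for every unambiguous grammar $G$ with at most $n$ nonterminals.*

*Proof:* We allow total failure probability $\varepsilon/4$ for Lemma 7 and the estimates, and $\varepsilon/4$ for the time bound. Assume that none of these failures occurs. We show by induction that $\|r_j\|^2\le2M$. This implies $a_j^2\le4M$ and $\|p_j\|^2\le6M$.

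*Sampling.* Put $\sigma_j=\frac12\sum_{i<j}|a_ih_i|$. Since the $b_i$ are nonnegative, $p_i\le\sigma_i$. Hence $1_{H_i}\le2\sigma_j$ for $i\le j$, and $|p_j|\le2R\sigma_j$.

If all earlier $a_i$ vanish, then $p_j=0$ and $G_j=0$, and $\nu$ serves as the sampler. Otherwise put

$$q_j=\frac{\sum_{i<j}a_i^2h_i^2}{\sum_{i<j}a_i^2}.$$

Cauchy–Schwarz gives $\sigma_j^2\le R^2Mq_j$, so $p_j^2\le4R^4Mq_j$.

Choose $i$ with probability proportional to $a_i^2$, and call the procedure $\gamma$ of $h_i$. This yields each word $w$ with probability $(1\pm\delta)q_j(w)$. Mix this sampler evenly with $\nu$, replacing virtual outcomes by an arbitrary word. Since $r_j^2\le2f^2+2p_j^2$, the mixture makes $r_j$ a target with bound $B=36R^4M$.

*Estimating the gain.* We have $G_j=\sum_w\psi(w)$ with $\psi=1_{H_j}\cdot(2\eta(p_j-f)-\eta^2)$. As $p_j\ge1/2$ on $H_j$, we have $|\psi|\le16p_j^2$.

Average $\psi/q_j$ over draws from the sampler for $q_j$, counting virtual outcomes as zero. Each term is at most $64R^4M$ in absolute value, and the bias is at most $96\delta M$. By Hoeffding's inequality, $R^{O(1)}$ draws give total error at most $M/R$.

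*Progress.* By (2), subtracting $a_jh_j$ from $r_j$ lowers its squared norm by at least

$$\langle h_j,r_j\rangle^2-(a_j-\langle h_j,r_j\rangle)^2-\delta a_j^2\ \ge\ \langle h_j,r_j\rangle^2-M/R .$$

Adding $b_j1_{H_j}$ to $r_j$ lowers its squared norm by at least $\max(G_j,0)-M/R$. The vector $r_{j+1}$ is the average of these two results. With $A_j=\langle h_j,r_j\rangle^2+\max(G_j,0)$, convexity gives

$$\|r_{j+1}\|^2\le\|r_j\|^2-A_j/2+M/R .$$

Since $\|r_1\|^2\le M$, summing these inequalities completes the induction and shows that $\sum_jA_j\le4M$. By Markov's inequality, the chosen index satisfies $A_j\le\eta^2M$ with probability at least $1-\varepsilon/2$.

*Comparison.* Fix such an index and drop it from the notation. We have $|H|\le4\|p\|^2\le24M$. The gain is at most $\eta^2M$, so

$$2\langle1_H,p-f\rangle\le\eta M+\eta|H|\le25\eta M .$$

Let $g$ be the indicator of $L_m(G)$. If $\|g\|^2>2M$, then the empty language is closer to $L$ than $L_m(G)$ is, and we compare with $g=0$ instead. So assume $\|g\|^2\le2M$. As $\delta\sqrt B\le\eta\sqrt M$, Lemma 7 gives

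$$2\langle g,f-p\rangle\le2\sqrt{2M}\cdot4\eta\sqrt M\le12\eta M .$$

Every set $X$ satisfies $|X\triangle L|=|L|-\langle1_X,2f-1\rangle$. Therefore

$$|H\triangle L|-|L_m(G)\triangle L|=\langle g-1_H,\,2p-1\rangle+2\langle g,f-p\rangle+2\langle1_H,p-f\rangle .$$

The first term is nonpositive by the definition of $H$. The other two sum to at most $37\eta M=\varepsilon M$. □

For the complexity, we must check that sample sizes and dimensions do not multiply along the recursion.

**Theorem 2 (Complexity).** *There is a bound $U=(n/\varepsilon)^{O(1)}m^{O(\log m)}$, independent of $\Sigma$, such that the learner uses at most $U$ examples, $U|\Sigma|\log(2|\Sigma|)$ membership queries and $U|\Sigma|^2$ operations. Evaluating $H$ takes at most $U|\Sigma|^2$ operations.*

*Proof:* Call a quantity *small* if it is $(n/\varepsilon)^{O(1)}m^{O(\log m)}$. The number of calls is small, and so are $N$, $1/\xi_0$ and the dimensions of the joins, which are at most $KTN^3$. Each list from Lemma 3 has length at most a small quantity times $\log(2|\Sigma|)$.

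*Evaluating a target.* A target inside the recursion arises from the root target by taking residuals on nested sets of positions $F_1\supseteq\dots\supseteq F_l$, where $l\le\kappa^*$. Let $X_i$ be the set of concrete symbols in the list of the $i$-th residual. Write $w[F:=u]$ for $w$ with the positions $F$ overwritten by $u$, and put

$$O_i=\{w\}\cup\{\,w[F_k:=u]\ :\ k>i,\ u\in X_k\,\}.$$

All words in $O_i$ agree with $w$ outside $F_i$. So they share the same coordinates $a(c)$ in the $i$-th residual, and these are determined by the preceding target on $O_{i-1}$. Thus the values of the $i$-th residual on $O_i$ can be computed from those of the preceding target on $O_{i-1}$.

Evaluating the last residual at $w$ therefore needs the root target only on $O_0$. This takes at most $1+\sum_i|X_i|$ membership queries.

*Queries and examples.* By Lemma 5, one draw for a target takes at most one example, $l$ computations of coordinates and $l+1$ calls of procedures $\gamma$. Each call of Refine makes $N$ draws. It then evaluates its target at no more than $N|\Sigma|$ words if the region is basic, and on $N$ lists otherwise. This gives the first two bounds.

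*Operations.* In a basic region, $\alpha$ and $\gamma$ are implemented by a table with at most $N|\Sigma|$ entries. Elsewhere, $\alpha$ makes at most $3KT$ recursive calls and a small number of further operations. By Lemma 4, $\gamma$ makes at most $4KT$ trials in expectation, each with three recursive calls and some evaluations of $\alpha$.

The branching factors are polynomial in $m$ alone, and the depth is $O(\log m)$. So both procedures have expected cost at most a small quantity times $|\Sigma|$. The expected work of the learner, up to the first failed estimate, is then at most a small quantity times $|\Sigma|^2$. We stop it at $4/\varepsilon$ times this bound. By Markov's inequality, this adds at most $\varepsilon/4$ to the failure probability. □

*Proof of Corollary 1:* Take $\nu$ uniform on $L$ with $M=|L|$, or uniform on $\Sigma^m$ with $M=|\Sigma|^m$. □

*Proof of Corollary 2:* For each position $i$, form a pool of $D$ letters $z_{i,1},\dots,z_{i,D}$, where $D$ is chosen below. Put $w_i$ into a uniformly random slot $y_i$, and fill the other slots with independent samples from the $i$-th marginal of $\mu$. Then $y$ is uniform on $[D]^m$ and independent of the pools.

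Each $x\in[D]^m$ names the word $z_x=z_{1,x_1}\cdots z_{m,x_m}$. Imagine one independent run on $z_x$ for every $x$, and let $L\subseteq[D]^m$ collect the accepted indices. Membership queries to $L$ are simulated by performing these runs on demand and storing the answers.

Let $X$ have size $n$ and degree $r$, and put $X'=\{x:z_x\in X\}$. Take an unambiguous grammar for $X$ over the pool letters, and annotate its nonterminals with their spans. This gives an unambiguous grammar for $X'$ with at most $n'=m^2n(mD)^r$ nonterminals. Moreover, the expectation of $|X'\triangle L|/D^m$ is $\mathrm{err}(X)$.

Run the learner over $[D]$ with parameters $n'$ and $\varepsilon/3$ and with uniform $\nu$. Predict acceptance if $y\in H$. The whole run is independent of $y$. So by Theorem 1, $H$ and $L$ disagree at $y$ with probability at most $\mathrm{err}(X)+2\varepsilon/3$.

The predictor aborts with an arbitrary answer if a query would agree with $y$ in more than $k$ positions. For each query this has probability at most $(m/D)^{k+1}$. It remains to choose $D$ and $k$.

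- Let $r=0$ and $k=1$. There are at most $UD\log(2D)$ queries, with $U$ independent of $D$. The abort probability is at most $Um^2\log(2D)/D$. This is at most $\varepsilon/3$ for some $D=O((Um^2/\varepsilon)^2)$.
- Let $r\ge1$, and take $D=\lceil3(n/\varepsilon)\,m^{2+\log m}\rceil$. By Theorem 2 there are at most $D^{c(r+1)}$ queries, for an absolute integer constant $c$. Take $k=2c(r+1)+1$. Since $m\le\sqrt D$, the abort probability is at most $1/D\le\varepsilon/3$.

As $m>k$, a run without abort never queries $y$. The membership of $y$ in $L$ can therefore be identified with the outcome of the run on $w$ that is to be predicted. □

## 4 An example run of the algorithm

The following protocol entity keeps a stack of open requests. When a request is closed, it applies an undocumented test to the two payloads and may flip a status bit. The system accepts a word if the bit is set at the end.

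```
status = 0;
while (true) {
    switch (next_message()) {
    open(d):  push(d); break;
    close(d): if (!empty() && check(pop(), d))
                  status = 1 - status;
              break;
    }
}
```

First let the payloads be bits, let `check` be conjunction, and consider $k$ `open` messages followed by $k$ `close` messages. The status is the inner product modulo two of the first half with the reversed second half. In the $\pm1$ encoding, the behavior $t$ is a Hadamard matrix of order $2^k$ across the middle cut.

A deterministic finite automaton with $s$ states has rank at most $s$ across this cut, whatever alphabet abstraction it uses. Its singular values sum to at most $\sqrt s\,2^k$, and the Hadamard matrix has operator norm $2^{k/2}$. So the automaton is right on at most a fraction $\frac12+\frac12\sqrt s\,2^{-k/2}$ of these words. No small regular model is noticeably better than guessing.

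Now consider the first round of Refine on $t$. For the region $([1,k],\emptyset)$, the $2^k$ columns are orthogonal. The witnesses capture almost nothing, but step 3 keeps the dimension at most $N$, so this attempt does no harm.

The regions cut out by the derivation tree behave differently. Each of them separates at most two matched pairs, so its columns span at most four dimensions. The algorithm does not have to identify these regions. It tries all splits, and later rounds work on what the earlier ones left unexplained.

When `open` and `close` messages come in arbitrary order, the useful regions depend on the word, which is the situation that Lemma 6 handles. The system is still a deterministic pushdown automaton of constant size. Suppose that its answers are changed on an arbitrary tenth of all words of length $m$. By Corollary 1, the hypothesis then agrees with the modified system on at least a fraction $0.9-\varepsilon$ of them, with probability at least $1-\varepsilon$.

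Finally, let the payloads come from an infinite set, and let `check` be any relation, for instance a signature verification. The system stores one letter per stack symbol, so Corollary 2 applies to independently drawn messages. The status after a long session is predicted from tests that each contain a constant number of its messages.

## 5 Conclusion

We have shown that witness-based abstraction gives a best-fit guarantee for arbitrary systems when it is applied recursively and driven by residuals. For words of length $m$, with membership queries and uniformly random members, the learner competes with all unambiguous grammars of a given size. Its cost is polynomial apart from a factor $m^{O(\log m)}$. For independently drawn letters, and with tests allowed at prediction time, the guarantee extends to infinite alphabets, random systems and a fixed number of registers with unknown guards.

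Three questions remain open. The first is whether the factor $m^{O(\log m)}$ can be made polynomial. The second is whether the hypothesis can be a small grammar. The third concerns ambiguous grammars: Lemma 7 applies to their derivation counts, but the last step of Theorem 1 needs these counts to be zero or one.
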